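\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{prop}{Proposition}

\newcommand{\SM}{\mathrm{SM}}
\newcommand{\Ch}{\mathit{Choice}}
\newcommand{\K}{\mathcal K}
\newcommand{\eps}{\varepsilon}
\newcommand{\ba}{\mathbf a}\newcommand{\bd}{\mathbf d}\newcommand{\be}{\mathbf e}
\newcommand{\bff}{\mathbf f}\newcommand{\bg}{\mathbf g}\newcommand{\bh}{\mathbf h}
\newcommand{\bp}{\mathbf p}\newcommand{\bq}{\mathbf q}\newcommand{\br}{\mathbf r}
\newcommand{\bs}{\mathbf s}\newcommand{\bt}{\mathbf t}\newcommand{\bu}{\mathbf u}
\newcommand{\bv}{\mathbf v}\newcommand{\bw}{\mathbf w}\newcommand{\bx}{\mathbf x}
\newcommand{\by}{\mathbf y}\newcommand{\bz}{\mathbf z}
\newcommand{\edge}{\mathit{edge}}\newcommand{\reach}{\mathit{reach}}

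\title{An Exact Lemma on Definitions for\\ First-Order Stable Models}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In answer set programming, a new predicate is often introduced as a name for a condition. The Lemma on Explicit Definitions justifies this step when the condition is a first-order formula and the name is used in rule bodies. This paper determines how far the lemma extends. A definition may be any first-order sentence, possibly recursive and with hidden predicates, and it must preserve stable models one-to-one in every first-order context of a given kind. Over any class of interpretations, a condition can be named in bodies, in heads, or in all positions exactly when it is, respectively, $\Pi^1_1$, $\Sigma^1_1$, or both, relative to an expansion that contains its value and is singled out by a $\Pi^1_1$ sentence. For a monotone query over a relational signature, naming in all positions is possible over all interpretations exactly when the query is first-order, and over finite interpretations exactly when it is in $\mathrm{NP}\cap\mathrm{coNP}$. We also characterize, up to strong equivalence, the sentences for which folding is correct for every explicit definition and every surrounding program.
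\end{abstract}

\section{Introduction}

Answer set programming (ASP) describes the solutions of a search problem by a logic program and leaves it to a solver to find them \citep{bre11}. A program is seldom final when it is first written. One of the most common changes, made by hand or by a tool such as \textsc{projector} \citep{hip19}, is to give a name to a condition. A fresh predicate is introduced, rules defining it are added, and the predicate is used in place of the condition. The change is correct if the stable models before and after it are in one-to-one correspondence. This raises a question: \emph{which conditions can be named in this way, and where may the name be used?}

The standard answer is the Lemma on Explicit Definitions, together with the Completion Lemma. They are due to \citet{fl05} for propositional programs and to \citet{fer11} for propositional theories. \citet{har16} treated projection in programs with variables. \citet{lie19} stated both lemmas for first-order formulas and derived the correctness of projection from them. Her Lemma on Explicit Definitions names a first-order formula by a nonrecursive rule.

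Several other lines of work are close to the question. \citet{pea02} name propositional subformulas in heads as well as bodies by means of equivalences. \citet{alv15} name ground recursive aggregates in bodies, using the saturation technique of \citet{eg95}. Semantic criteria are known for one given program to replace another when some atoms are hidden \citep{etw05,gei18,agu19,bom20}, and \citet{wol08} distinguishes contexts by the atoms allowed in their heads and bodies. The expressive power of complete programs has been compared with that of second-order logic \citep{egm97,zha14}. A definition has a harder task than a complete program, because it must remain correct when the surrounding rules derive its input from its output. To our knowledge, the conditions that admit such a first-order definition have not been characterized.

In this paper we characterize them. We keep the conclusion of the Lemma on Explicit Definitions, let the condition be arbitrary, and let the definition be any first-order sentence, possibly with hidden predicates.
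\begin{enumerate}
\item We give a necessary and sufficient condition for a sentence to be a correct definition (Theorem~\ref{thm:criterion}). It yields the lemma of \citet{lie19} for body occurrences and extends it to a class of recursive definitions (Theorem~\ref{thm:rec}).
\item Our main result gives a necessary and sufficient condition for a correct definition to \emph{exist} (Theorem~\ref{thm:main}). It holds over any class of interpretations. Bodies correspond to universal second-order definability and heads to existential second-order definability, both relative to an implicitly defined expansion.
\item For monotone queries the expansion can be eliminated in three important settings (Theorem~\ref{thm:queries}). Over a relational signature, those that can be named in all positions are exactly the first-order queries over all interpretations, and exactly the queries in $\mathrm{NP}\cap\mathrm{coNP}$ over finite ones. No built-in order is needed. Over the natural numbers we obtain a classification for each kind of position.
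\item Folding an explicit definition is not correct in arbitrary positions. We show that the restriction to body positions is exact up to strong equivalence, if folding is to be correct for all defining formulas and all surrounding programs (Theorem~\ref{thm:fold}).
\end{enumerate}

\paragraph{Paper Outline.}
Section~\ref{sec:setting} presents a running example, reviews the operator SM and the Lemma on Explicit Definitions, and says what a correct definition is. Section~\ref{sec:results} states the results and applies them to the example. All proofs are in the Appendix.

\section{Naming a Condition}\label{sec:setting}

\subsection{Running Example and Claims}

We want the predicate $\reach$ to name the transitive closure of $\edge$. The usual rules amount to the sentence
\begin{equation}\label{eq:tc}
\forall xy\,\big(\edge(x,y)\lor\exists z(\edge(x,z)\land\reach(z,y))\to\reach(x,y)\big).
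\end{equation}
Consider two uses of the name, with $\edge$ intensional:
\begin{align}
&\forall xy\,\big(\reach(x,y)\land\mathit{planned}(y,x)\to\edge(y,x)\big),\label{eq:body}\\
&\forall xy\,\big(\mathit{town}(x)\land\mathit{town}(y)\to\reach(x,y)\big).\label{eq:head}
\end{align}
In~\eqref{eq:body} the name occurs in a body, and $\edge$ depends on its own closure. In~\eqref{eq:head} it occurs in a head, and the intended stable models are the minimal sets of edges that connect every town to every town.

Sentence~\eqref{eq:tc} does not serve the second purpose. Together with~\eqref{eq:head}, it leaves $\edge$ empty in every stable model. Turning the implication in~\eqref{eq:tc} into an equivalence does not help. On a universe of two towns there is then a stable model whose only edges are the two loops.

We will establish the following \emph{Claims}, in the sense made precise in Section~\ref{sec:defs}.
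\begin{enumerate}
\item Sentence~\eqref{eq:tc} is correct for all uses of $\reach$ in bodies.
\item Over all interpretations, no first-order sentence is correct for all uses of $\reach$ in heads, whatever auxiliary predicates it contains.
\item Over finite interpretations, a single sentence is correct for all uses of $\reach$, in all positions.
\end{enumerate}

\subsection{Preliminaries: Operator SM, Strong Equivalence, Explicit Definitions}

Signatures are finite. Formulas are built from atoms, including equalities, using $\bot,\land,\lor,\to,\forall,\exists$. We write $\neg F$ for $F\to\bot$ and $\top$ for $\neg\bot$. An occurrence in a formula is \emph{positive}, or has sign $+$, if it lies in the antecedents of an even number of implications. Otherwise it is \emph{negative}, or has sign $-$. It is \emph{strictly positive} if that number is zero, and \emph{negated} if it lies in a subformula $\neg F$.

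For tuples of relations, $\bu\le\bp$ means componentwise inclusion, and $\bu<\bp$ means $\bu\le\bp$ and $\bu\ne\bp$. When the interpretation is clear, we use the same letter for a predicate and its value. A second-order formula is $\Pi^1_1$ (respectively, $\Sigma^1_1$) if it consists of universal (existential) predicate quantifiers followed by a first-order formula. These quantifiers range over all relations, and we assume the axiom of choice.

\paragraph{Review: Operator SM.}
We follow \citet{fll11}. Let $\bp$ be a tuple of predicate constants and $\bu$ a matching tuple of predicate variables. The formula $F^*(\bu)$ is defined recursively. The atom $p_i(\bt)$ becomes $u_i(\bt)$, while other atoms and $\bot$ are unchanged. The operation commutes with $\land,\lor,\forall,\exists$, and
\[
(F\to G)^*=(F^*\to G^*)\land(F\to G).
\]
The \emph{$\bp$-stable models} of a sentence $F$ are the models of
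\[
\SM_\bp[F]\;=\;F\land\neg\exists\bu\,\big(\bu<\bp\land F^*(\bu)\big).
\]
The following standard properties hold for $\bu\le\bp$:
\begin{itemize}
\item[(P1)] $F^*(\bp)$ is equivalent to $F$;
\item[(P2)] $F^*(\bu)$ implies $F$;
\item[(P3)] $(\neg F)^*(\bu)$ is equivalent to $\neg F$.
\end{itemize}
By $\Ch(\bp)$ we denote the conjunction of the sentences $\forall\bx(p(\bx)\lor\neg p(\bx))$ for $p$ in $\bp$. It is classically valid. For $\bu\le\bp$, the formula $\Ch(\bp)^*(\bu)$ is equivalent to $\bu=\bp$.

\paragraph{Review: Strong Equivalence.}
Sentences $F$ and $F'$ are \emph{strongly equivalent} if replacing one by the other inside any sentence preserves its stable models. This holds exactly when $\bu\le\bp\to(F^*(\bu)\leftrightarrow F'^*(\bu))$ is valid, where $\bp$ lists all their predicates \citep{fll11}.

\paragraph{Review: Explicit Definitions.}
A sentence is in \emph{Clark normal form} relative to $\bq=q_1,\dots,q_m$ if it has the form
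\begin{equation}\label{eq:clark}
D_G\;=\;\bigwedge_{i}\forall\bx\,\big(G_i(\bx)\to q_i(\bx)\big).
\end{equation}
It is an \emph{explicit definition} if no $G_i$ contains a member of $\bq$. In that case $F[G]$ denotes the result of substituting $G_i(\bt)$ for every atom $q_i(\bt)$ in $F$, renaming bound variables as needed. The reverse step is called \emph{folding}.

Let $D_G$ be explicit and let $F$ not contain $\bq$. Part~(i) of the Lemma on Explicit Definitions of \citet{lie19} says that dropping $\bq$ is a one-to-one correspondence between the models of $\SM_{\bp\bq}[F\land D_G]$ and those of $\SM_\bp[F]$. Part~(ii) says that folding in $F$ preserves the models of $\SM_{\bp\bq}[F\land D_G]$. Part~(iii) says the same of replacing subformulas of $G_i$ by $q_i$.

Read literally, the last two parts need restrictions. For~(ii), let $F$ be $a$ and let $D_G$ be $a\to q$. Folding changes the stable model from $\{a,q\}$ to $\{q\}$. For~(iii), let $F$ be $a\land(a\to c)$ and let $D_G$ be $a\land c\to q$. Replacing the second $a$ in $F$ by $q$ changes the stable model from $\{a,c,q\}$ to $\{a\}$. The application to projection needs only the folding of whole definitions in rule bodies, which is correct (Theorem~\ref{thm:rec}).

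\subsection{Conditions, Contexts, and Definitions}\label{sec:defs}

Fix a signature $\sigma$, the tuple $\br$ of all its predicate constants, a class $\K$ of interpretations of $\sigma$, and a tuple $\bq$ of new predicate constants. For instance, $\K$ may consist of all interpretations, the finite ones, or the Herbrand ones.

The operator SM uses a subformula $G$ only through the values of $G$ and $G^*$. We therefore describe a condition by these values. A \emph{condition} $\Phi$ over $\K$ assigns to every $I\in\K$ and every $\bu\le\br^I$ a tuple $\Phi(\bu,I)$ of relations on the universe of $I$, with the arities of $\bq$, such that
\[
\Phi(\bu,I)\le\Phi(\br^I,I).
\]
This inequality is the counterpart of (P2). We write $\Phi(I)$ for $\Phi(\br^I,I)$. For example, first-order formulas $G_i(\bx)$ over $\sigma$ give the condition $\Phi_G$ whose $i$-th component is the relation defined in $I$ by $G_i^*(\bu)$.

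Let $\tau\supseteq\sigma$ be a signature disjoint from $\bq$, let $F$ be a sentence over $\tau$ and $\bq$, and let $\bp$ be a tuple of predicates of $\tau$. Let $J$ be an interpretation of $\tau$ whose reduct $I=J_{|\sigma}$ is in $\K$. For $\bu\le\bp^J$, let $\bar\bu\le\br^I$ be the tuple that agrees with $\bu$ on the members of $\br$ that are in $\bp$, and with $I$ on the others. We call $J$ a \emph{$\bp$-stable model of $F[\Phi]$} if, in the expansion of $J$ that interprets $\bq$ as $\Phi(I)$,
\[
F\text{ is true, and }F^*\big(\bu,\Phi(\bar\bu,I)\big)\text{ is false for every }\bu<\bp.
\]
For $\Phi=\Phi_G$, induction on $F$ shows that in this expansion $F$ is equivalent to $F[G]$ and
\begin{equation}\label{eq:subst}
F^*\big(\bu,\Phi_G(\bar\bu,I)\big)\text{ is equivalent to }F[G]^*(\bu).
\end{equation}
Thus the stable models of $F[\Phi_G]$ are the ordinary stable models of $F[G]$ with reduct in $\K$.

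A \emph{mode} is a set $\eps\subseteq\{+,-\}$. An \emph{$\eps$-context} is a first-order sentence in which every nonnegated occurrence of a member of $\bq$ has its sign in $\eps$. We call the modes $\{-\}$, $\{+\}$ and $\{+,-\}$ \emph{body}, \emph{head} and \emph{unrestricted}. Sentence~\eqref{eq:body} is a body context, and~\eqref{eq:head} is a head context.

Let $D$ be a first-order sentence over $\sigma$, $\bq$ and a possibly empty tuple $\bs$ of further predicate constants, called \emph{hidden}. We call $D$ an \emph{$\eps$-definition of $\Phi$ over $\K$} if the following holds for all $\tau$, $\bp$ and $J$ as above, with $\tau$ disjoint from $\bs$, and for every $\eps$-context $F$ over $\tau$ and $\bq$:
\begin{quote}
If $J$ is a $\bp$-stable model of $F[\Phi]$, then exactly one expansion of $J$ satisfies $\SM_{\bp\bq\bs}[F\land D]$, and it interprets $\bq$ as $\Phi(I)$. Otherwise no expansion of $J$ satisfies this formula.
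\end{quote}
In particular, dropping $\bq$ and $\bs$ is a one-to-one correspondence between the stable models of $F\land D$ and those of $F[\Phi]$, over $\K$. For $\Phi=\Phi_G$ and contexts without $\bq$, this is part~(i) of the Lemma on Explicit Definitions. For contexts with $\bq$ it expresses the correctness of folding. In the mode $\emptyset$, where $\bq$ is always negated, it matches the stable models of $F\land D$ with the models of $\SM_\bp[F]$ in which $\bq=\Phi(I)$, as the Completion Lemma does.

Nothing changes if $\bp$ is required to list all predicates of $\tau$. The remaining predicates $\ba$ can be added to $\bp$ once $\Ch(\ba)$ is conjoined to $F$.

\section{Definitions and Their Limits}\label{sec:results}

\subsection{Recognizing a Definition}

The first theorem removes the quantification over contexts. It is in the tradition of the semantic criteria mentioned in the Introduction.

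\begin{theorem}\label{thm:criterion}
A sentence $D$ with hidden predicates $\bs$ is an $\eps$-definition of $\Phi$ over $\K$ if and only if the following hold for every $I\in\K$.
\begin{itemize}
\item[\rm(D1)] Exactly one expansion $I_D$ of $I$ satisfies $\SM_{\bq\bs}[D]$, and it interprets $\bq$ as $\Phi(I)$. If $+\in\eps$, then no other expansion of $I$ satisfies $\SM_\bs[D]$.
\item[\rm(D2)] For every $\bu\le\br^I$, the set
\[
V(\bu,I)=\big\{\bv\le\Phi(I)\;:\;I_D\models\exists\bh\,(\bh\le\bs\land D^*(\bu,\bv,\bh))\big\}
\]
is nonempty. If $-\in\eps$, then $\Phi(\bu,I)$ is its least element. If $+\in\eps$, then $\Phi(\bu,I)$ is its greatest element.
\end{itemize}
Here $\bu,\bv,\bh$ stand for $\br,\bq,\bs$, respectively.
\end{theorem}

\subsection{Recursive Definitions}

Consider a sentence $D$ of the form~\eqref{eq:clark} over $\sigma$ and $\bq$, where the $G_i$ may now contain $\bq$. Call $D$ \emph{total} over $\K$ if every $I\in\K$ has exactly one expansion $I_D$ satisfying $\SM_\bq[D]$. By (D1), this is necessary for $D$ to be a definition. Call $D$ \emph{stratified} if $\bq$ can be split into groups $\bq^1,\dots,\bq^k$ so that the $G_i$ for members of $\bq^j$ contain no members of later groups, and contain members of $\bq^j$ only strictly positively.

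\begin{theorem}\label{thm:rec}
Let $D$ have the form~\eqref{eq:clark}, with no negative nonnegated occurrence of a member of $\bq$ in any $G_i$. Assume that $D$ is total over $\K$, as is the case whenever $D$ is stratified. For $I\in\K$, $\bu\le\br^I$ and $\bv\le\bq^{I_D}$, let $\Gamma_\bu(\bv)$ be the tuple of relations defined in $I_D$ by the formulas $G_i^*(\bu,\bv)$. Then:
\begin{itemize}
\item[\rm(i)] $\Gamma_\bu$ has a least fixed point $\Phi_D(\bu,I)$, and $D$ is a body definition of the condition $\Phi_D$ over $\K$, without hidden predicates.
\item[\rm(ii)] Let $F$ and $F'$ be body contexts such that $F'$ results from $F$ by replacing some occurrences of formulas $G_i(\bt)$ by $q_i(\bt)$. For any $\bp$ disjoint from $\bq$, the formulas $\SM_{\bp\bq}[F\land D]$ and $\SM_{\bp\bq}[F'\land D]$ have the same models with reduct in $\K$.
\end{itemize}
\end{theorem}

The sign conditions are those of the Completion Lemma of \citet{fer11}, which implies the propositional case of~(ii). An explicit definition is stratified and has $\Phi_D=\Phi_G$. So the theorem contains part~(i) of the Lemma on Explicit Definitions, and part~(ii) for body positions.

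Sentence~\eqref{eq:tc} is also stratified. For it, $\Phi_D(u,I)$ is the transitive closure of $u$. This proves Claim~1.

\subsection{Existence of Definitions}

We now turn to the main result. A \emph{witness} for $\Phi$ over $\K$ is a $\Pi^1_1$ sentence $W$, over $\sigma$, $\bq$ and a possibly empty tuple $\bw$ of new predicate constants, such that
\begin{itemize}
\item every $I\in\K$ has exactly one expansion $I_W$ satisfying $W$, and
\item $I_W$ interprets $\bq$ as $\Phi(I)$.
\end{itemize}
This is implicit definability with auxiliary relations, as studied by \citet{kol90}, with $\Pi^1_1$ in place of first-order logic. We say that $\Phi$ is \emph{$\Pi^1_1$ relative to $W$} if there are $\Pi^1_1$ formulas $P_i(\bu,\bx)$ over the signature of $W$ such that, for all $I\in\K$ and $\bu\le\br^I$, the $i$-th component of $\Phi(\bu,I)$ is
\[
\{\bd: I_W\models P_i(\bu,\bd)\}.
\]
Being \emph{$\Sigma^1_1$ relative to $W$} is defined in the same way. These notions belong to classical logic and make no reference to stable models.

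\begin{theorem}[Lemma on Definitions]\label{thm:main}
Let $\K$ be any class of interpretations of $\sigma$, let $\Phi$ be a condition over $\K$, and let $\eps$ be a mode. Then $\Phi$ has an $\eps$-definition over $\K$ if and only if it has a witness $W$ such that
\begin{itemize}
\item if $-\in\eps$, then $\Phi$ is $\Pi^1_1$ relative to $W$, and
\item if $+\in\eps$, then $\Phi$ is $\Sigma^1_1$ relative to $W$.
\end{itemize}
If $+\notin\eps$, the definition can be chosen in Clark normal form relative to $\bq\bs$. If $+\in\eps$, it can be chosen as such a sentence conjoined with the choice rules $\forall\bx(b\land\neg\neg r(\bx)\to r(\bx))$ for $r$ in $\br$, where $b$ is one hidden propositional atom.
\end{theorem}

The construction uses saturation for two tasks. While $\br$ is left unchanged, the stability test searches for a counterexample to $W$. Once $\br$ is decreased, it searches for a certificate that $\bq$ has been decreased correctly. The predicates used in these searches are full in every stable model, so the correspondence stays one-to-one however many certificates exist.

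Two witnesses with disjoint tuples $\bw$ can be conjoined into one. This gives the following.

\begin{corollary}\label{cor:both}
A condition has an unrestricted definition over $\K$ if and only if it has both a body definition and a head definition over $\K$.
\end{corollary}

\subsection{Monotone Queries}

We apply Theorem~\ref{thm:main} to three classes $\K$:
\begin{itemize}
\item $\mathit{All}$: the signature consists of $\br$ only, and all interpretations are admitted;
\item $\mathit{Fin}$: the signature consists of $\br$ only, and the finite interpretations are admitted;
\item $\mathit{Arith}$: the signature consists of $\br$ and $0,1,+,\times$; the universe is $\mathbb N$, arithmetic is standard, and $\br$ is arbitrary.
\end{itemize}
Let $\bq$ be a single predicate $q$. A \emph{query} $A$ assigns to each member of $\K$ a relation of the arity of $q$, in a way that commutes with isomorphisms. With the universe understood, $A(\bu)$ is its value when $\br$ is interpreted as $\bu$. A query gives the condition
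\[
\Phi_A(\bu,I)=A(\bu)\cap A(\br^I).
\]
This is how \citet{fer11} reads aggregates and \citet{lee12} read generalized quantifiers. By a definition of $A$ we mean a definition of $\Phi_A$. The query is \emph{monotone} if, on each universe, $\bu\le\bu'$ implies $A(\bu)\subseteq A(\bu')$. In that case $\Phi_A(\bu,I)=A(\bu)$.

In part~(c) below we use the effective (lightface) analytical hierarchy, and view $A$ as the relation ``$\bd\in A(\bu)$''. The notation $\Pi^1_1(\alpha)$ allows the set $\alpha$ as a parameter.

\begin{theorem}\label{thm:queries}
Let $A$ be a monotone query.
\begin{itemize}
\item[\rm(a)] Over $\mathit{All}$, $A$ has an unrestricted definition if and only if it is first-order definable.
\item[\rm(b)] Over $\mathit{Fin}$, $A$ has an unrestricted definition if and only if deciding $\bd\in A(\br^I)$, given $I$ and $\bd$, is in $\mathrm{NP}\cap\mathrm{coNP}$.
\item[\rm(c)] Over $\mathit{Arith}$, $A$ has an $\eps$-definition if and only if $A$ is $\Delta^1_2$ and there is a $\Delta^1_2$ set $\alpha\subseteq\mathbb N$ such that $A$ is $\Pi^1_1(\alpha)$ if $-\in\eps$, and $\Sigma^1_1(\alpha)$ if $+\in\eps$.
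\end{itemize}
The three ``if'' directions also hold for queries that are not monotone.
\end{theorem}

Transitive closure is computable in polynomial time, so part~(b) proves Claim~3. It applies equally to parity and to comparisons of cardinalities, although no order on the universe is available.

The next proposition shows that body and head definitions are incomparable in power, and that the witness cannot be omitted from Theorem~\ref{thm:main}. Its first part is Claim~2.

\begin{prop}\label{prop:sep}
Over $\mathit{All}$:
\begin{itemize}
\item[\rm(a)] transitive closure has a body definition and no head definition;
\item[\rm(b)] the query ``an infinite walk along $\edge$ starts at $x$'' has a head definition and no body definition;
\item[\rm(c)] the monotone $\Sigma^1_1$ query ``the unary relation $r$ is infinite'' has no definition in any mode.
\end{itemize}
\end{prop}

\subsection{On Folding Explicit Definitions}

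Finally we return to explicit definitions and ask whether Theorem~\ref{thm:rec} could hold for more contexts. Call a sentence $F$ \emph{foldable} if
\[
\SM_{\bp\bq}[F\land H\land D_G]\quad\text{is equivalent to}\quad\SM_{\bp\bq}[F[G]\land H\land D_G]
\]
for every explicit definition $D_G$ of $\bq$, every sentence $H$ not containing $\bq$, and every $\bp$ disjoint from $\bq$. Equivalence is over all interpretations, and $G$ and $H$ may use symbols that do not occur in $F$.

\begin{theorem}\label{thm:fold}
A first-order sentence is foldable if and only if it is strongly equivalent to a body context.
\end{theorem}

The proof passes to the classical formula $F^*$, applies Lyndon's theorem, and translates the result back. \citet{heu24} and \citet{wer26} take such a route to obtain interpolants for logic programs and for the logic of here-and-there.

\section{Conclusions}

We have given exact conditions on the three ingredients of the Lemma on Explicit Definitions: the defining sentence, the condition being named, and the context. In particular, every query in $\mathrm{NP}\cap\mathrm{coNP}$ on finite relational structures has one fixed definition that can be added to any first-order program and used in any position, with a one-to-one correspondence of stable models. Among monotone queries, no others do.

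As in the lemma of \citet{lie19}, the bodies of our definitions are arbitrary first-order formulas. We make no claim that universal quantifiers and nested implications can be removed from them. The negative results concern definitions that serve all contexts of a mode, and do not exclude rewritings tailored to one program.

\appendix

\section{Auxiliary Results}

\paragraph{Review: Classical Theorems.}
Besides compactness and the L\"owenheim--Skolem and Knaster--Tarski theorems, we use the following.
\begin{itemize}
\item \citep{cra57} If a first-order sentence $S$ entails a first-order sentence $P$, then some first-order sentence in their common nonlogical symbols is entailed by $S$ and entails $P$.
\item \citep{lyn59} Suppose a first-order sentence remains true whenever the values of the predicates $\bv$ are decreased and everything else is fixed. Then it is equivalent to a sentence in negation normal form in which $\bv$ occurs only in negative literals.
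\item \citep{fag74} An isomorphism-closed class of finite structures is $\Sigma^1_1$-definable if and only if it is in NP.
\item (Novikov--Kondo--Addison; see \citealp[Section~4E]{mos09}.) Every lightface $\Pi^1_1$ relation $R(X,Y)$ between sets of natural numbers contains a lightface $\Pi^1_1$ relation that is the graph of a function with the same domain as $R$.
\end{itemize}

\paragraph{Signs.}
Given a mode $\eps$, write $\bv\preceq\bv'$ if
\[
(+\in\eps\text{ implies }\bv\le\bv')\quad\text{and}\quad(-\in\eps\text{ implies }\bv'\le\bv).
\]
For $\eps=\emptyset$ this always holds, and for $\eps=\{+,-\}$ it is equality. In each of the four modes, (D2) is equivalent to the following statement for all $\bu\le\br^I$:
\begin{itemize}
\item[(D2$'$)] every $\bv\in V(\bu,I)$ satisfies $\bv\preceq\Phi(\bu,I)$, and some $\bv\in V(\bu,I)$ satisfies $\Phi(\bu,I)\preceq\bv$.
\end{itemize}
Under (D1) we have $V(\br^I,I)=\{\Phi(I)\}$, so (D2$'$) needs checking only for $\bu<\br^I$.

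\begin{lemma}\label{lem:sign}
Let every nonnegated occurrence of a member of $\bq$ in a formula $F$ have its sign in $\eps$. If $\bu\le\bp$, $\bv\le\bq$, $\bv'\le\bq$ and $\bv\preceq\bv'$, then $F^*(\bu,\bv)$ implies $F^*(\bu,\bv')$.
\end{lemma}

\begin{proof}
By (P3) we may replace $(\neg G)^*$ by $\neg G$ for each subformula $\neg G$ of $F$. The second conjunct of $(G\to H)^*$ contains no predicate variables. So in the resulting formula, members of $\bv$ occur only in place of nonnegated occurrences of members of $\bq$, and with the same sign. A classical formula is monotone in the predicates that occur only positively and antimonotone in those that occur only negatively. This settles the modes $\{+\}$ and $\{-\}$. In the mode $\emptyset$ the variables $\bv$ do not occur, and in the mode $\{+,-\}$ we have $\bv=\bv'$.
\end{proof}

\paragraph{Translating Back.}
Let $\ba$ be a tuple of predicate constants with matching variables $\bu$. Let $\chi(\bu)$ be a first-order formula without free object variables, which may contain both $\bu$ and $\ba$. We regard $\chi$ as written in negation normal form. For a sentence $E$, let $\chi^E$ result from $\chi$ by replacing
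\begin{itemize}
\item each literal $u_i(\bt)$ by $a_i(\bt)$,
\item each literal $\neg u_i(\bt)$ by $a_i(\bt)\to E$, and
\item every other literal $L$, including $\top$ and $\bot$, by $\neg\neg L$.
\end{itemize}
The use of $E$ in the role of falsity follows the translation of \citet{fri78}.

\begin{lemma}\label{lem:back}
Consider an interpretation and $\bu\le\ba$ such that $E$ is true and $E^*(\bu)$ is false. Then $(\chi^E)^*(\bu)$ has the same truth value as $\chi(\bu)$. Moreover, if $a_i$ does not occur in $E$, every nonnegated occurrence of $a_i$ in $\chi^E$ comes from a literal of $\chi$ with $u_i$ and has the sign of that literal.
\end{lemma}

\begin{proof}
The formula $a_i(\bt)^*$ is $u_i(\bt)$. The formula $(a_i(\bt)\to E)^*$ is
\[
(u_i(\bt)\to E^*)\land(a_i(\bt)\to E),
\]
which under the assumptions is equivalent to $\neg u_i(\bt)$. By (P3), $(\neg\neg L)^*$ is equivalent to $L$. The first claim follows because $*$ commutes with $\land,\lor,\forall,\exists$. The second is immediate from the construction.
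\end{proof}

\section{Proofs for Section~\ref{sec:results}}

\subsection{Recognizing a Definition}

Suppose that (D1) holds, and let $J$ be an interpretation of $\tau$ with $I=J_{|\sigma}\in\K$. By $J_D$ we denote the expansion of $J$ that interprets $\bq$ and $\bs$ as $I_D$ does.

\begin{lemma}\label{lem:canon}
Assume {\rm(D1)}, and let $F$ be an $\eps$-context over $\tau$ and $\bq$. No expansion of $J$ other than $J_D$ satisfies $\SM_{\bp\bq\bs}[F\land D]$.
\end{lemma}

\begin{proof}
Let an expansion $M$ of $J$ satisfy this formula. By (P1), $F^*(\bp,\bq)$ holds in $M$.

Suppose $+\notin\eps$. Then $\bq\preceq\bv$ for every $\bv\le\bq$, so $F^*(\bp,\bv)$ holds by Lemma~\ref{lem:sign}. Any $(\bv,\bh)<(\bq,\bs)$ satisfying $D^*(\br,\bv,\bh)$ would therefore contradict the stability of $M$. Hence $M\models\SM_{\bq\bs}[D]$.

Suppose $+\in\eps$. Since $F$ does not contain $\bs$, any $\bh<\bs$ satisfying $D^*(\br,\bq,\bh)$ would contradict the stability of $M$. Hence $M\models\SM_\bs[D]$.

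In both cases (D1) gives $M=J_D$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:criterion}]
\emph{Sufficiency.} Let $F$ be an $\eps$-context. By Lemma~\ref{lem:canon}, it suffices to show that $J_D\models\SM_{\bp\bq\bs}[F\land D]$ if and only if $J$ is a $\bp$-stable model of $F[\Phi]$. We have $J_D\models D$, and both statements require $J_D\models F$. It remains to compare the two stability tests in $J_D$.

Suppose $F^*(\bu,\Phi(\bar\bu,I))$ holds for some $\bu<\bp$. By (D2$'$) there are $\bv\le\bq$ and $\bh\le\bs$ with $D^*(\bar\bu,\bv,\bh)$ and $\Phi(\bar\bu,I)\preceq\bv$. By Lemma~\ref{lem:sign}, $F^*(\bu,\bv)$ holds. So $(\bu,\bv,\bh)<(\bp,\bq,\bs)$ satisfies $(F\land D)^*$.

Conversely, suppose $(\bu,\bv,\bh)<(\bp,\bq,\bs)$ satisfies $(F\land D)^*$. Since $I_D\models\SM_{\bq\bs}[D]$, we have $\bu<\bp$. Also $\bv\in V(\bar\bu,I)$, so $\bv\preceq\Phi(\bar\bu,I)$ by (D2$'$). By Lemma~\ref{lem:sign}, $F^*(\bu,\Phi(\bar\bu,I))$ holds.

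\emph{Necessity of {\rm(D1)}.} Take $\tau=\sigma$ and let $\bp$ be empty. Every $I\in\K$ is then a stable model of $F[\Phi]$ for any classically valid $F$. The context $\top$ gives the first sentence of (D1). If $+\in\eps$, then $\Ch(\bq)$ is an $\eps$-context, and $\SM_{\bq\bs}[\Ch(\bq)\land D]$ is equivalent to $\SM_\bs[D]$. So exactly one expansion satisfies $\SM_\bs[D]$. It is $I_D$, because $\SM_{\bq\bs}[D]$ implies $\SM_\bs[D]$.

\emph{Necessity of {\rm(D2$'$)}.} Fix $I\in\K$ and $\bu_0<\br^I$. As in the characterization of strong equivalence by \citet{lpv01}, we build contexts that isolate $\bu_0$. Take new tuples of predicates $\be$ and $\bff$, and let $J$ expand $I$ by $\be=\bu_0$ and $\bff=\Phi(\bu_0,I)$. Put $\bp=\br$.

Let $\chi(\bv)$ be either of the first-order formulas $\neg(\bv\preceq\bff)$ and $\bff\preceq\bv$. In negation normal form, each has positive literals with $\bv$ only if $+\in\eps$, and negative ones only if $-\in\eps$. Define
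\[
F_\chi\;=\;\Ch(\br)\lor\big(\bu=\be\land\chi(\bv)\big)^{\Ch(\br)},
\]
where the translation is relative to the constants $\br,\bq$ and the variables $\bu,\bv$. This sentence is classically valid. By Lemma~\ref{lem:back} it is an $\eps$-context, and for $\bu<\br$ and $\bv\le\bq$ the formula $F_\chi^*(\bu,\bv)$ is equivalent to $\bu=\bu_0\land\chi(\bv)$.

It follows that $J$ is an $\br$-stable model of $F_\chi[\Phi]$ if and only if $\chi(\Phi(\bu_0,I))$ is false. By (D1), every $(\bu,\bv,\bh)<(\br,\bq,\bs)$ satisfying $D^*$ in $J_D$ has $\bu<\br$. So $J_D\models\SM_{\br\bq\bs}[F_\chi\land D]$ if and only if no member of $V(\bu_0,I)$ satisfies $\chi$. Since $D$ is an $\eps$-definition, Lemma~\ref{lem:canon} yields
\[
\chi(\Phi(\bu_0,I))\quad\text{if and only if}\quad\chi(\bv)\text{ for some }\bv\in V(\bu_0,I).
\]
The left side is false for the first choice of $\chi$ and true for the second. This gives the two halves of (D2$'$).
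\end{proof}

\subsection{Recursive Definitions}

\begin{proof}[Proof of Theorem~\ref{thm:rec}]
\emph{Stratified sentences are total.} Let $D_j$ be the part of $D$ that defines $\bq^j$. We first show that $\SM_\bq[D]$ is equivalent to $\bigwedge_j\SM_{\bq^j}[D_j]$. Work in a model of $D$. If $\bv<\bq$ satisfies $D^*$, take the least $j$ with $\bv^j<\bq^j$. Then $\bv^j$ refutes $\SM_{\bq^j}[D_j]$, since $D_j$ contains no later group. Conversely, let $\bv^j$ refute $\SM_{\bq^j}[D_j]$, and put $\bv^l=\bq^l$ for $l\ne j$. By (P2), $D_l^*(\bv)$ holds for $l\ne j$. So $\bv$ refutes $\SM_\bq[D]$.

Now fix the values of $\sigma$ and of the groups before $\bq^j$. Let $G$ be a formula in these symbols and $\bq^j$, with $\bq^j$ occurring only strictly positively. Then $G$ is monotone in $\bq^j$. By induction on $G$, for $\bv^j\le\bq^j$ the formula $G^*(\bv^j)$ is equivalent to $G$ with $\bv^j$ in place of $\bq^j$. In the case of an implication, the antecedent does not contain $\bq^j$, and the second conjunct of the translation follows from the first by monotonicity. Hence $\SM_{\bq^j}[D_j]$ says that $\bq^j$ is a minimal tuple closed under a monotone operator. There is exactly one such tuple. Totality follows by induction on $j$.

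\emph{Part (i).} Work in $I_D$. By (P2) and $I_D\models D$, the operator $\Gamma_\bu$ maps the complete lattice of tuples $\bv\le\bq$ into itself. It is monotone by Lemma~\ref{lem:sign} with the mode $\{+\}$. So it has a least fixed point $\Phi_D(\bu,I)\le\bq$, which is also the least $\bv$ with $\Gamma_\bu(\bv)\le\bv$. This inequality is equivalent to $D^*(\bu,\bv)$.

Since $I_D$ is stable, $\Phi_D(\br^I,I)=\bq$. Thus $\Phi_D$ is a condition and (D1) holds for the body mode. We have also shown that $\Phi_D(\bu,I)$ is the least element of $V(\bu,I)$. So Theorem~\ref{thm:criterion} applies.

\emph{Part (ii).} For $\bv=\Phi_D(\bu,I)$, the fixed point equation says that $G_i(\bt)^*$ and $q_i(\bt)^*$ have the same truth value under every assignment. The case $\bu=\br^I$ says the same of $G_i(\bt)$ and $q_i(\bt)$. The truth values of a compound formula and of its translation $*$ depend only on those of its immediate subformulas and their translations. Hence $F[\Phi_D]$ and $F'[\Phi_D]$ have the same stable models, and (ii) follows from (i).
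\end{proof}

\subsection{Existence of Definitions}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
\emph{Necessity.} Let $D$ be an $\eps$-definition with hidden predicates $\bs$. The sentence $\SM_{\bq\bs}[D]$ is equivalent to a $\Pi^1_1$ sentence. By (D1) it is a witness, with $\bw=\bs$. Write $N(\bu,\bv,\bh)$ for
\[
\bv\le\bq\land\bh\le\bs\land D^*(\bu,\bv,\bh).
\]
If $-\in\eps$, then $\Phi(\bu,I)$ is the least element of $V(\bu,I)$. So its $i$-th component is defined by the $\Pi^1_1$ formula $\forall\bv\bh\,(N\to v_i(\bx))$. If $+\in\eps$, then it is the greatest element, and its $i$-th component is defined by the $\Sigma^1_1$ formula $\exists\bv\bh\,(N\land v_i(\bx))$.

\emph{Sufficiency.} Write the witness as $W=\forall\bz'\varphi(\bz')$ with $\varphi$ first-order. If $-\in\eps$, let $P_i$ be the $\Pi^1_1$ formulas defining $\Phi$ relative to $W$. If $+\in\eps$, let $S_i$ be the $\Sigma^1_1$ formulas that do so.

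\emph{Step 1: a certificate for $\bv\preceq\Phi(\bu,I)$.} In $I_W$, this relation is expressed by the conjunction over $i$ of
\[
\forall\bx\,(P_i(\bu,\bx)\to v_i(\bx))\ \text{ if }-\in\eps,
\qquad
\forall\bx\,(v_i(\bx)\to S_i(\bu,\bx))\ \text{ if }+\in\eps.
\]
Each conjunct is equivalent to a formula $\forall\bx\,\exists\mathbf Y\,\xi$ with $\xi$ first-order. By the axiom of choice, $\exists\mathbf Y$ can be moved to the front if the members of $\mathbf Y$ receive $\bx$ as additional arguments. So there is a first-order formula $\psi$ such that, for all $I\in\K$, $\bu\le\br^I$ and $\bv$,
\begin{equation}\label{eq:cert}
I_W\models\exists\by'\,\psi(\bu,\bv,\by')\quad\text{if and only if}\quad\bv\preceq\Phi(\bu,I).
\end{equation}
For $\eps=\emptyset$ we take $\psi=\top$.

\emph{Step 2: the definition.} Take new predicate constants $\by$ and $\bz$ matching $\by'$ and $\bz'$, and a new propositional atom $b$. The hidden predicates are $\bs=\bw,\by,\bz,b$. The variables matching $\br,\bq,\bw,\by,\bz,b$ are $\bu,\bv,\bw',\by',\bz',b'$. Put
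\[
\beta\;=\;\big(\bu=\br\land\varphi(\bz')\big)\lor\big(\bu\ne\br\land\neg\psi(\bu,\bv,\by')\big).
\]
Here $\br,\bq,\bw$ occur in $\varphi$ and $\psi$ as constants. Let $\beta^b$ be the translation of Lemma~\ref{lem:back} with $E=b$. Let $D$ be the conjunction of the universal closures of
\begin{align}
\neg\neg w(\bx)&\to w(\bx)&&\text{for $w$ in $\bw$},\label{r:w}\\
b\land\neg\neg q(\bx)&\to q(\bx)&&\text{for $q$ in $\bq$},\label{r:q}\\
b&\to c(\bx)&&\text{for $c$ in $\by,\bz$},\label{r:sat}\\
\neg b\lor\beta^b&\to b,\label{r:b}\\
b\land\neg\neg r(\bx)&\to r(\bx)&&\text{for $r$ in $\br$, only if $+\in\eps$}.\label{r:r}
\end{align}
This sentence has the form stated in the theorem.

\emph{Step 3: the meaning of $D$ and $D^*$.} Formulas \eqref{r:w}, \eqref{r:q} and \eqref{r:r} are classically valid, and \eqref{r:b} is classically equivalent to $b$. So the models of $D$ are exactly the interpretations in which $b$ is true and $\by,\bz$ are full.

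Fix such a model and a tuple $(\bu,\bv,\bw',\by',\bz',b')\le(\br,\bq,\bw,\by,\bz,b)$. The translation $*$ of~\eqref{r:w} says $\bw'=\bw$. If $b'$ is true, the translation of~\eqref{r:b} holds, and those of \eqref{r:q}, \eqref{r:sat} and \eqref{r:r} say that their head predicates are not decreased. If $b'$ is false, the translations of \eqref{r:q}, \eqref{r:sat} and \eqref{r:r} hold. In that case the translation of~\eqref{r:b} is equivalent to $\neg\beta$, by (P3) and Lemma~\ref{lem:back}. Hence $D^*$ holds if and only if $\bw'=\bw$ and one of the following is the case:
\begin{itemize}
\item[(A)] $b'$ is true, $\bv=\bq$, $\by'=\by$, $\bz'=\bz$, and, if $+\in\eps$, also $\bu=\br$;
\item[(B)] $b'$ is false, $\bu=\br$, and $\neg\varphi(\bz')$;
\item[(C)] $b'$ is false, $\bu<\br$, and $\psi(\bu,\bv,\by')$.
\end{itemize}
As $\by$ and $\bz$ are full, $\by'$ and $\bz'$ range over all relations of their arities.

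\emph{Step 4: {\rm(D1)} holds.} Let $\bu=\br$. Case (A) gives only the tuple in which nothing is decreased. Case (B) can be realized exactly when $W$ is false. It can then be realized with $\bv=\bq$, and it decreases the hidden atom $b$. So on the models of $D$, each of $\SM_{\bq\bs}[D]$ and $\SM_\bs[D]$ is equivalent to $W$. This proves (D1), where $I_D$ is $I_W$ expanded by making $b$ true and $\by,\bz$ full.

\emph{Step 5: {\rm(D2$'$)} holds.} Let $\bu<\br^I$. By~\eqref{eq:cert}, case (C) contributes to $V(\bu,I)$ exactly the tuples $\bv\le\Phi(I)$ with $\bv\preceq\Phi(\bu,I)$. These include $\Phi(\bu,I)$ itself. If $+\in\eps$, case (A) contributes nothing. If $+\notin\eps$, it contributes $\Phi(I)$, and $\Phi(I)\preceq\Phi(\bu,I)$ because $\Phi(\bu,I)\le\Phi(I)$. This proves (D2$'$).

By Theorem~\ref{thm:criterion}, $D$ is an $\eps$-definition of $\Phi$ over $\K$.
\end{proof}

\subsection{Monotone Queries}

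For a universe $U$, let $I^U$ be the member of $\K$ on $U$ in which all predicates $\br$ are full. If $A$ is monotone, then
\begin{equation}\label{eq:full}
A(\bu)=\Phi_A(\bu,I^U)\quad\text{for every tuple $\bu$ of relations on $U$ matching $\br$.}
\end{equation}
Over a relational signature, the symmetry of $I^U$ lets us eliminate the witness.

\begin{lemma}\label{lem:elim}
Let $\K$ be $\mathit{All}$ or $\mathit{Fin}$, let $A$ be monotone, and let $W$ be a witness for $\Phi_A$. If $\Phi_A$ is $\Pi^1_1$ (respectively, $\Sigma^1_1$) relative to $W$, then $A$ is defined over $\K$ by a $\Pi^1_1$ (respectively, $\Sigma^1_1$) formula over $\sigma$.
\end{lemma}

\begin{proof}
Every permutation of $U$ is an automorphism of $I^U$. Since the expansion of $I^U$ satisfying $W$ is unique, its relations $q,\bw$ are invariant under all permutations of $U$. Two tuples with the same pattern of equalities between their entries are mapped to each other by a permutation. So each of these relations consists of all tuples whose pattern lies in some set.

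Let $\delta$ range over the finitely many assignments of a set of patterns to each of $q,\bw$. For a formula $X$ over the signature of $W$, obtain $X_\delta$ by replacing atoms with predicates from $\br$ by $\top$, and atoms with predicates from $q,\bw$ by the quantifier-free equality formulas that $\delta$ prescribes. Predicate variables are left unchanged.

On every admitted universe $U$, at least one $W_\delta$ is true. By uniqueness, every $\delta$ with $W_\delta$ true on $U$ describes the expansion $(I^U)_W$. Suppose a $\Pi^1_1$ formula $P$, or a $\Sigma^1_1$ formula $S$, defines $\Phi_A$ relative to $W$. By~\eqref{eq:full}, $A(\bu)$ is then defined by
\[
\bigvee_\delta\big(W_\delta\land P_\delta(\bu,\bx)\big),
\qquad\text{respectively by}\qquad
\bigwedge_\delta\big(W_\delta\to S_\delta(\bu,\bx)\big).
\]
Both classes of formulas are closed under finite conjunction and disjunction, up to equivalence. So the first formula is $\Pi^1_1$ and the second is $\Sigma^1_1$. It remains to write $\br$ for $\bu$.
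\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:queries}]
\emph{Parts (a) and (b).} Suppose a query $A$, not necessarily monotone, is defined over $\K$ both by a $\Pi^1_1$ formula $P(\br,\bx)$ and by a $\Sigma^1_1$ formula $S(\br,\bx)$. Then
\[
\forall\bx\,(q(\bx)\to P(\br,\bx))\land\forall\bx\,(S(\br,\bx)\to q(\bx))
\]
is equivalent to a $\Pi^1_1$ sentence, which is a witness with $\bw$ empty. Relative to it, $\Phi_A$ is defined both by $q(\bx)\land P(\bu,\bx)$ and by $q(\bx)\land S(\bu,\bx)$. By Theorem~\ref{thm:main}, $A$ has an unrestricted definition. Conversely, if $A$ is monotone and has an unrestricted definition, then such $P$ and $S$ exist by Theorem~\ref{thm:main} and Lemma~\ref{lem:elim}.

Over $\mathit{Fin}$, Fagin's theorem, applied with $\bx$ treated as constants, says that $P$ and $S$ exist exactly when the query is in $\mathrm{NP}\cap\mathrm{coNP}$.

Over $\mathit{All}$, they exist if $A$ is first-order. Conversely, given $P$ and $S$, rename their quantified predicates apart and treat $\bx$ as constants. The first-order part of $S$ entails that of $P$, and a Craig interpolant defines $A$.

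\emph{Part (c).} Over $\mathit{Arith}$, the $\Pi^1_1$ and $\Sigma^1_1$ formulas define exactly the relations in the lightface classes of the same names. We code finite tuples of relations by subsets of $\mathbb N$ in the usual computable way.

Let $A$ be monotone with an $\eps$-definition, and let $W$ be a witness given by Theorem~\ref{thm:main}. Then $\bd\in A(\br)$ is equivalent both to $\exists q\bw\,(W\land q(\bd))$ and to $\forall q\bw\,(W\to q(\bd))$. So $A$ is $\Delta^1_2$. Let $\alpha$ code the values of $q,\bw$ in $(I^{\mathbb N})_W$. The same pair of formulas, with $\br$ full and with any member of $q,\bw$ in the final atom, shows that $\alpha$ is $\Delta^1_2$. By~\eqref{eq:full}, $A$ is $\Pi^1_1(\alpha)$ if $-\in\eps$, and $\Sigma^1_1(\alpha)$ if $+\in\eps$.

Conversely, let $A$ and $\alpha$ satisfy the stated requirements, with $A$ not necessarily monotone. Both are $\Delta^1_2$, and $\Sigma^1_2$ is closed under conjunction, disjunction and number quantifiers. So the relation ``$q=A(\br)$ and $w_0=\alpha$'' is $\Sigma^1_2$. Write it as $\exists w_1\,R(\br,q,w_0,w_1)$ with $R$ in $\Pi^1_1$. Uniformizing $R$ in $w_1$ gives a $\Pi^1_1$ sentence $W$ that, for each value of $\br$, is satisfied by exactly one triple $(q,w_0,w_1)$. In this triple $q=A(\br)$ and $w_0=\alpha$. Thus $W$ is a witness. Since $\Phi_A(\bu,I)=A(\bu)\cap q$, and $w_0$ supplies the parameter $\alpha$, Theorem~\ref{thm:main} applies.
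\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:sep}]
Transitive closure has a body definition by Theorem~\ref{thm:rec}. For~(b), let $C(\edge,Z)$ be
\[
\forall x\,\big(Z(x)\to\exists y\,(\edge(x,y)\land Z(y))\big).
\]
The starting points of infinite walks form the greatest $Z$ satisfying $C$. So
\[
C(\edge,q)\land\forall Z\,(C(\edge,Z)\to Z\le q)
\]
is a witness, and $\exists Z\,(Z(x)\land C(u,Z))$ defines the condition relative to it. Theorem~\ref{thm:main} gives a head definition.

Both queries are monotone, and by compactness neither is first-order definable. By Corollary~\ref{cor:both} and Theorem~\ref{thm:queries}(a), neither has a definition in the other mode. This proves (a) and (b).

For~(c), $q$ is a propositional atom. By Theorem~\ref{thm:main} it suffices to show that there is no witness. Suppose $W$ is one. In the notation of Lemma~\ref{lem:elim}, choose $\delta$ with $W_\delta$ true on $\mathbb N$. This $\delta$ makes $q$ true, so $W_\delta$ is false on every finite universe. Thus $\neg W_\delta$ is a $\Sigma^1_1$ sentence without nonlogical constants that holds on all finite universes. By compactness and the L\"owenheim--Skolem theorem it holds on $\mathbb N$, a contradiction.
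\end{proof}

\subsection{Folding Explicit Definitions}

\begin{proof}[Proof of Theorem~\ref{thm:fold}]
Let $F$ be strongly equivalent to a body context $F'$. Theorem~\ref{thm:rec}(ii), applied to $F'[G]\land H$ and $F'\land H$, shows that $F'$ is foldable. By~\eqref{eq:subst} and the criterion for strong equivalence, $F[G]$ is strongly equivalent to $F'[G]$. Hence $F$ is foldable.

Conversely, let $F$ be foldable, and let $\br$ list its predicates other than $\bq$.

\emph{Step 1: if $\bu\le\br$ and $\bv\le\bv'\le\bq$, then $F^*(\bu,\bv')$ implies $F^*(\bu,\bv)$.} Suppose this fails in an interpretation $M$ for $\bu_0,\bv_0,\bv_0'$. Then $\bv_0<\bq$, and $M\models F$ by (P2). Expand $M$ by new predicates $\bg,\be,\bff$ with the values $\bq^M,\bu_0,\bv_0$. Put $G_i(\bx)=g_i(\bx)$ and $\bp=\br\bg$. With variables $\bu,\bg'$ for $\br,\bg$, let
\[
H\;=\;\Ch(\br\bg)\lor(\bu=\be\land\bg'=\bff)^{\Ch(\br\bg)}.
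\]
The expanded $M$ satisfies $F$, $F[G]$, $H$ and $D_G$. By Lemma~\ref{lem:back}, the only tuples $(\bu,\bg')\le(\br,\bg)$ satisfying $H^*$ are $(\br,\bg)$ and $(\bu_0,\bv_0)$. The formula $D_G^*$ says $\bg'\le\bv$.

Let $(\bu,\bg',\bv)\le(\br,\bg,\bq)$ satisfy $(F[G]\land H\land D_G)^*$. The case $(\bu,\bg')=(\bu_0,\bv_0)$ is impossible, because there $F[G]^*$ has the value of $F^*(\bu_0,\bv_0)$, which is false. So $(\bu,\bg')=(\br,\bg)$, and $D_G^*$ forces $\bv=\bq$. Thus $M$ satisfies $\SM_{\bp\bq}[F[G]\land H\land D_G]$.

On the other hand, $(\bu_0,\bv_0,\bv_0')<(\br,\bg,\bq)$ satisfies $(F\land H\land D_G)^*$. So $M$ does not satisfy $\SM_{\bp\bq}[F\land H\land D_G]$. This contradicts foldability.

\emph{Step 2: construction of a body context.} Consider the first-order formula $F^*(\bu\cap\br,\bv\cap\bq)$. It results from $F^*(\bu,\bv)$ by writing $u_i(\bt)\land r_i(\bt)$ for $u_i(\bt)$ and $v_i(\bt)\land q_i(\bt)$ for $v_i(\bt)$. By Step~1, it remains true when $\bv$ is decreased, for arbitrary values of all its symbols. By Lyndon's theorem it is equivalent to a formula $\chi(\bu,\bv)$ in negation normal form with $\bv$ only in negative literals. Put
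\[
F'\;=\;\neg\neg F\land\big(\Ch(\br)\lor\chi^{\Ch(\br)}\big).
\]
By Lemma~\ref{lem:back}, $F'$ is a body context.

Let $\bu\le\br$ and $\bv\le\bq$. If $\bu<\br$, then (P3) and Lemma~\ref{lem:back} show that $F'^*(\bu,\bv)$ is equivalent to $F\land F^*(\bu,\bv)$. By (P2) this is equivalent to $F^*(\bu,\bv)$.

If $\bu=\br$, then $F'^*(\bu,\bv)$ is equivalent to $F$. So is $F^*(\br,\bv)$: it implies $F$ by (P2), and it follows from $F$ by (P1) and Step~1.

Hence $F$ and $F'$ are strongly equivalent.
\end{proof}

\begin{thebibliography}{99}\small

\bibitem[Aguado et~al.(2019)]{agu19}
Aguado, F., Cabalar, P., Fandinno, J., Pearce, D., P\'erez, G., and Vidal, C. 2019. Forgetting auxiliary atoms in forks. \emph{Artificial Intelligence} 275, 575--601.

\bibitem[Alviano et~al.(2015)]{alv15}
Alviano, M., Faber, W., and Gebser, M. 2015. Rewriting recursive aggregates in answer set programming: back to monotonicity. \emph{Theory and Practice of Logic Programming} 15. arXiv:1507.03923.

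\bibitem[Bomanson et~al.(2020)]{bom20}
Bomanson, J., Janhunen, T., and Niemel\"a, I. 2020. Applying visible strong equivalence in answer-set program transformations. \emph{ACM Transactions on Computational Logic} 21.

\bibitem[Brewka et~al.(2011)]{bre11}
Brewka, G., Eiter, T., and Truszczy\'nski, M. 2011. Answer set programming at a glance. \emph{Communications of the ACM} 54(12).

\bibitem[Craig(1957)]{cra57}
Craig, W. 1957. Three uses of the Herbrand--Gentzen theorem in relating model theory and proof theory. \emph{Journal of Symbolic Logic} 22.

\bibitem[Eiter and Gottlob(1995)]{eg95}
Eiter, T. and Gottlob, G. 1995. On the computational cost of disjunctive logic programming: propositional case. \emph{Annals of Mathematics and Artificial Intelligence} 15.

\bibitem[Eiter et~al.(1997)]{egm97}
Eiter, T., Gottlob, G., and Mannila, H. 1997. Disjunctive Datalog. \emph{ACM Transactions on Database Systems} 22.

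\bibitem[Eiter et~al.(2005)]{etw05}
Eiter, T., Tompits, H., and Woltran, S. 2005. On solution correspondences in answer-set programming. In \emph{Proceedings of IJCAI}.

\bibitem[Fagin(1974)]{fag74}
Fagin, R. 1974. Generalized first-order spectra and polynomial-time recognizable sets. In \emph{Complexity of Computation}, SIAM--AMS Proceedings 7.

\bibitem[Ferraris(2011)]{fer11}
Ferraris, P. 2011. Logic programs with propositional connectives and aggregates. \emph{ACM Transactions on Computational Logic} 12. arXiv:0812.1462. Preliminary version in \emph{Proceedings of LPNMR}, 2005.

\bibitem[Ferraris et~al.(2011)]{fll11}
Ferraris, P., Lee, J., and Lifschitz, V. 2011. Stable models and circumscription. \emph{Artificial Intelligence} 175.

\bibitem[Ferraris and Lifschitz(2005)]{fl05}
Ferraris, P. and Lifschitz, V. 2005. Weight constraints as nested expressions. \emph{Theory and Practice of Logic Programming} 5.

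\bibitem[Friedman(1978)]{fri78}
Friedman, H. 1978. Classically and intuitionistically provably recursive functions. In \emph{Higher Set Theory}, Lecture Notes in Mathematics 669.

\bibitem[Geibinger(2018)]{gei18}
Geibinger, T. 2018. \emph{Characterising Relativised Strong Equivalence with Projection for Non-Ground Logic Programs}. Bachelor's thesis, TU Wien.

\bibitem[Harrison and Lierler(2016)]{har16}
Harrison, A. and Lierler, Y. 2016. First-order modular logic programs and their conservative extensions. \emph{Theory and Practice of Logic Programming} 16. arXiv:1608.02681.

\bibitem[Heuer and Wernhard(2024)]{heu24}
Heuer, J. and Wernhard, C. 2024. Synthesizing strongly equivalent logic programs: Beth definability for answer set programs via Craig interpolation in first-order logic. In \emph{Proceedings of IJCAR}.

\bibitem[Hippen and Lierler(2019)]{hip19}
Hippen, N. and Lierler, Y. 2019. Automatic program rewriting in non-ground answer set programs. In \emph{Proceedings of PADL}.

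\bibitem[Kolaitis(1990)]{kol90}
Kolaitis, P.~G. 1990. Implicit definability on finite structures and unambiguous computations. In \emph{Proceedings of LICS}.

\bibitem[Lee and Meng(2013)]{lee12}
Lee, J. and Meng, Y. 2013. Two new definitions of stable models of logic programs with generalized quantifiers. arXiv:1301.1393.

\bibitem[Lierler(2019)]{lie19}
Lierler, Y. 2019. Strong equivalence and program structure in arguing essential equivalence between logic programs. arXiv:1901.09127.

\bibitem[Lifschitz et~al.(2001)]{lpv01}
Lifschitz, V., Pearce, D., and Valverde, A. 2001. Strongly equivalent logic programs. \emph{ACM Transactions on Computational Logic} 2.

\bibitem[Lyndon(1959)]{lyn59}
Lyndon, R.~C. 1959. Properties preserved under homomorphism. \emph{Pacific Journal of Mathematics} 9.

\bibitem[Moschovakis(2009)]{mos09}
Moschovakis, Y.~N. 2009. \emph{Descriptive Set Theory}, second edition. American Mathematical Society.

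\bibitem[Pearce et~al.(2002)]{pea02}
Pearce, D., Sarsakov, V., Schaub, T., Tompits, H., and Woltran, S. 2002. A polynomial translation of logic programs with nested expressions into disjunctive logic programs: preliminary report. arXiv:cs/0207071.

\bibitem[Wernhard(2026)]{wer26}
Wernhard, C. 2026. Interpolation in the logic of here and there. arXiv:2612.34236. See also arXiv:2601.04080.

\bibitem[Woltran(2008)]{wol08}
Woltran, S. 2008. A common view on strong, uniform, and other notions of equivalence in answer-set programming. \emph{Theory and Practice of Logic Programming} 8, 217--234.

\bibitem[Zhang and Zhang(2014)]{zha14}
Zhang, H. and Zhang, Y. 2014. Expressiveness of logic programs under general stable model semantics. arXiv:1412.0773.

\end{thebibliography}
\end{document}
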